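\documentclass[12pt,final]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage{fullpage}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dH}{\mathrm{H}\,}
\newcommand{\dX}{\mathbb{X}}
\newcommand{\dY}{\mathbb{Y}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dtv}{{\mathrm{d}_{\textsc{tv}}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\title{From entropy contraction to hyper-contractivity:\\ a sharp converse for sparse kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Let $T$ be a transition kernel between finite probability spaces, whose non-zero backward transition probabilities are at least $1/d$. Provided that $p\ge 2$ or $\theta\ge 1/d$, we determine exactly when one-step entropy contraction with constant $\theta$ forces $\|T\|_{p\to q}\le 1$: this happens for all such kernels if and only if it happens for the erasure of a single biased bit. This sets an optimal, dimension-free limit on how far Salez's entropy contraction constant $p/q$ can be improved for a given kernel, and answers his question about a converse. For reversible kernels, with $p,\theta$ fixed and $d\to\infty$, the worst-case gain $1/p-1/q$ is asymptotic to $\log(1/\theta)/\log d$. For a reversible semi-group with a sparse generator which halves entropy at a single large time $t$, the worst-case gain at $p=2$ is only of order $1/(t\log d)$.
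\end{abstract}

\section{Introduction}

\paragraph{Transition kernels.} Let $T$ be a transition kernel from a probability space $(\dX,\pi)$ to a probability space $(\dY,\nu)$, with $\nu=\pi T$. Unless otherwise stated, both spaces are finite and both measures have full support. The \emph{backward kernel} is
\begin{eqnarray*}
T^\star(y,x) & := & \frac{\pi(x)T(x,y)}{\nu(y)}.
\end{eqnarray*}
As an operator on functions, $T^\star$ is the adjoint of $T$, and it maps the density of a measure $\mu\in\cP(\dX)$ to the density of $\mu T$. We say that $T$ is \emph{measure-preserving} if $(\dY,\nu)=(\dX,\pi)$, and \emph{reversible} if in addition $T^\star=T$. We write $\pi[f]$ for $\int f\,\dd\pi$, and $p':=p/(p-1)$.

\paragraph{Hyper-contractivity and entropy contraction.} Given $1<p<q<\infty$ and $0<\theta<1$, we wish to compare the hyper-contractivity estimate
\begin{eqnarray}
\label{HC}
\forall f\in L^p(\nu),\qquad \|Tf\|_{L^q(\pi)} & \le & \|f\|_{L^p(\nu)},
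\end{eqnarray}
abbreviated as $\|T\|_{p\to q}\le 1$, with the entropy contraction estimate
\begin{eqnarray}
\label{EC}
\forall \mu\in\cP(\dX),\qquad \dH(\mu T\,|\,\nu) & \le & \theta\,\dH(\mu\,|\,\pi),
\end{eqnarray}
where $\dH(\cdot\,|\,\cdot)$ is the relative entropy. Salez \cite{S} proved that (\ref{HC}) implies (\ref{EC}) with $\theta=p/q$, for measure-preserving kernels on arbitrary probability spaces. For kernels between finite spaces, this implication goes back to Ahlswede and G\'acs \cite{AG}; see also \cite{AGKN}. How far below $p/q$ can the true contraction constant be, when $q$ is the best exponent in (\ref{HC})? A lower bound on this constant amounts to a converse implication, and \cite[Remark 1]{S} asks for such a converse, for reversible kernels with enough regularity.

\paragraph{Sparsity.} Some assumption is needed. Indeed, if $\pi$ is uniform on $N$ points, the kernel
\begin{eqnarray}
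\label{complete}
Tf & := & \theta f+(1-\theta)\pi[f]
\end{eqnarray}
satisfies (\ref{EC}) by convexity, whereas $\|T\|_{p\to q}\ge\theta N^{1/p-1/q}$. Given a real number $d\ge 2$, we say that $T$ is \emph{$d$-sparse} if
\begin{eqnarray*}
\forall (x,y)\in\dX\times\dY,\qquad T^\star(y,x) & \in & \{0\}\cup[1/d,1].
\end{eqnarray*}
For reversible kernels, this is the notion of regularity used in \cite{STY,SY}. It is a local condition: simple random walk on a graph with degrees at most $d$ is $d$-sparse, whatever the number of vertices.

\section{Results and discussion}

Let $E_{d,\theta}$ be the \emph{erasure kernel} from $\{0,1\}$, equipped with the Bernoulli$(1/d)$ law, to $\{0,1,*\}$. It returns its input with probability $\theta$, and the symbol $*$ otherwise. This kernel is $d$-sparse, and it satisfies (\ref{EC}) with equality for every $\mu$. We show that it is the least hyper-contractive of all $d$-sparse kernels satisfying (\ref{EC}). Define
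\begin{eqnarray}
\label{def:Theta}
\Theta_d(p,q) & := & \inf_{0<z\le 1}\ \frac{\|Z_z\|_{q'}^{p'}-1}{\|Z_z\|_{p'}^{p'}-1},
\end{eqnarray}
where the random variable $Z_z$ equals $1+(d-1)z$ with probability $1/d$, and $1-z$ otherwise.

\begin{theorem}[Main result]\label{th:main}
Fix $d\ge 2$, $1<p<q<\infty$ and $0<\theta<1$, and assume that $p\ge 2$ or $\theta\ge 1/d$. Then the following are equivalent:
\begin{enumerate}[(i)]
\item every $d$-sparse kernel satisfying (\ref{EC}) satisfies (\ref{HC});
\item the erasure kernel $E_{d,\theta}$ satisfies (\ref{HC});
\item $\theta\le\Theta_d(p,q)$.
\end{enumerate}
\end{theorem}

The threshold is explicit up to a factor $e^2$ in the value of $d$. At $p=2$, it is the known optimal constant in the biased two-point inequality \cite{LO,W}.

\begin{proposition}[Value of the threshold]\label{pr:value}
For all $d\ge 2$ and $1<p<q<\infty$,
\begin{eqnarray}
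\label{bounds}
\frac{(e^2d)^{p'/q}-1}{(e^2d)^{p'/p}-1} \ \le & \Theta_d(p,q) & \le \ \frac{d^{p'/q}-1}{d^{p'/p}-1}.
\end{eqnarray}
Moreover, $\Theta_2(2,q)=1/(q-1)$, and for $d>2$,
\begin{eqnarray}
\label{sinh}
\Theta_d(2,q) & = & \frac{\sinh(\lambda/q)}{\sinh(\lambda/q')},\qquad\textrm{where }\lambda:=\log(d-1).
\end{eqnarray}
\end{proposition}

To see what this says about the constant $p/q$, take a $d$-sparse kernel whose best constant in (\ref{EC}) is $\theta\in(0,1)$. Fix $p\ge 2$, and let $q$ be the largest exponent for which (\ref{HC}) holds. Then
\begin{eqnarray}
\label{sandwich}
\theta \ \le \ \frac pq & \le & \frac{\log(1-\theta+\theta e^{w})}{w} \ \le \ \theta+\frac{w}{8},\qquad\textrm{where }w:=\frac{2+\log d}{p-1}.
\end{eqnarray}
The first inequality is that of \cite{AG,S}, the second follows from Theorem \ref{th:main} and (\ref{bounds}), and the third is Hoeffding's lemma. For $E_{d,\theta}$, the second inequality is reversed once $2+\log d$ is replaced by $\log d$. Thus, for fixed $\theta$, the constant $p/q$ is asymptotically exact for all $d$-sparse kernels precisely when $p\gg\log d$. Ahlswede and G\'acs \cite{AG} proved that $p/q\to\theta$ as $p\to\infty$, for each fixed kernel. The estimate (\ref{sandwich}) gives the optimal rate in their theorem, with no dependence on the size of the spaces.

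Theorem \ref{th:main} applies in particular to reversible kernels, but the extremal example is not one of them. Our second result finds the optimal converse in the reversible class, for large $d$. It also covers kernels with a bounded density on general spaces. Define the \emph{gain} of $T$ as
\begin{eqnarray*}
\Delta_p(T) & := & \sup\left\{\frac1p-\frac1q\colon\ p\le q<\infty,\ \|T\|_{p\to q}\le 1\right\}.
\end{eqnarray*}

\begin{theorem}[Reversible kernels]\label{th:rev}
Fix $\theta\in(0,1)$. Let $d\to\infty$, and let $p=p(d)>1$ stay bounded away from $1$, with $(\log d)/p\to w\in(0,\infty]$. Then
\begin{eqnarray}
\label{rev}
\inf_T\Delta_p(T) & \sim & \frac{\gamma(w)}{\log d},\qquad\textrm{where }\gamma(w):=\log\frac{1}{\theta+(1-\theta)e^{-w}},
\end{eqnarray}
and where the infimum runs over either of the following classes:
\begin{enumerate}[(a)]
\item reversible $d$-sparse kernels satisfying (\ref{EC});
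\item reversible kernels on arbitrary probability spaces, satisfying (\ref{EC}) and $T(x,A)\le d\,\pi(A)$ for all points $x$ and measurable sets $A$.
\end{enumerate}
Over all $d$-sparse kernels satisfying (\ref{EC}), the infimum is instead asymptotic to $\gamma(w)/(p'\log d)$.
\end{theorem}

A fixed $p$ corresponds to $w=\infty$ and $\gamma(w)=\log(1/\theta)$. Reversibility then improves the worst-case gain by the factor $p'$, asymptotically.

The question in \cite{S} was motivated by the continuous-time converse of \cite{STY,SY}. Let $P_t=e^{t(Q-I)}$, where $Q$ is reversible and $d$-sparse. Those works show that if $\dH(\mu P_u\,|\,\pi)\le 2^{-u/t}\,\dH(\mu\,|\,\pi)$ for all $\mu$ and \emph{all} $u\ge 0$, then $\Delta_2(P_t)$ is at least of order $1/\log d$. One might hope that the single time $u=t$ suffices, as it does for the direct implication. It does not: a factor $t$ is lost.

\begin{theorem}[Semi-groups at a single time]\label{th:sg}
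There is a universal constant $C$ such that, for all $d\ge 3$ and $t\ge 12$,
\begin{eqnarray*}
\frac{1}{20\,t\log d} \ \le & \displaystyle\inf_Q\Delta_2(P_t) & \le \ \frac{C}{t\log d},
\end{eqnarray*}
where $Q$ runs over all reversible $d$-sparse kernels for which $P_t$ satisfies (\ref{EC}) with $\theta=1/2$.
\end{theorem}

Let us compare these results with what earlier methods give. For a reversible $d$-sparse kernel, (\ref{EC}) implies a modified log-Sobolev inequality for $T^2$, see \cite{CCGP}. One can upgrade it to a log-Sobolev inequality by \cite{STY,SY}, and then apply Miclo's discrete-time hyper-contractivity theorem \cite{M}. This yields a gain of order $(1-\theta)/\log d$ at $p=2$, but neither the threshold nor (\ref{sandwich}). For finite kernels with density at most $d$, one can instead interpolate with the $L^2$ contraction implied by (\ref{EC}). The recent estimate of Gao and Wang \cite[Theorem A(ii)]{GW} then gives $\Delta_2(T)\ge(\frac12-o(1))\log(1/\theta)/\log d$. Theorem \ref{th:rev} doubles this for reversible kernels, and shows that nothing more is possible. Finally, erasure kernels are known to be extremal for the ``less noisy'' order when entropy contracts relative to \emph{every} reference law \cite{PW}, and the hyper-contractivity of $E_{2,\theta}$ was studied in \cite{NW}. Here only one reference law is involved, and a kernel of any size is compared with one that has two inputs.

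The proof of Theorem \ref{th:main} applies a two-point inequality under each backward law $T^\star(y,\cdot)$, and uses (\ref{EC}) to sum the results without loss. The model for this is the standard derivation of log-Sobolev inequalities from approximate tensorization of entropy, by means of the single-site inequality of \cite{DSC}; see \cite{CMT}.

\begin{remark}[Measure-preserving examples]
If $d$ is an integer and $\theta=k/d\in[1/2,1)$ for an integer $k$, then Theorem \ref{th:main} remains true when (i) is restricted to measure-preserving kernels. Indeed, equip $\{1,\ldots,d\}^2$ with the uniform law. From $(x_1,x_2)$, draw $j\in\{1,\ldots,d\}$ uniformly, and move to $(j,x_1)$ if $j\le k$, and to $(j,x_2)$ otherwise. This kernel is measure-preserving and $d$-sparse. It satisfies (\ref{EC}), because the relative entropies of the two marginals of $\mu$ add up to at most $\dH(\mu\,|\,\pi)$. On functions of $x_1$, its adjoint satisfies the identity (\ref{erasure}) below.
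\end{remark}

\begin{remark}[Remaining cases]
We do not determine the threshold when both $p<2$ and $\theta<1/d$. In the reversible class, optimality is proved only as $d\to\infty$, and the exact threshold for a given $d$ remains open.
\end{remark}

\section{Proof of the theorems}

Throughout, we write $r:=p'$ and $s:=q'$, so that $1<s<r$. By duality and positivity, (\ref{HC}) is equivalent to
\begin{eqnarray}
\label{dual}
\|T^\star g\|_r & \le & \|g\|_s\qquad\textrm{for all bounded }g\ge 0.
\end{eqnarray}

\subsection{Proof of Theorem \ref{th:main}}

We first pass from entropy to power functions, by averaging (\ref{EC}) over mixtures with $\pi$. Integral representations of this kind were used to compare contraction coefficients in \cite{CRS}. This step is valid on arbitrary probability spaces.

\begin{lemma}\label{lm:power}
If $T$ satisfies (\ref{EC}), then for all $\alpha\in(1,2]$ and all bounded $f\ge 0$,
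\begin{eqnarray*}
\nu[(T^\star f)^\alpha] & \le & \theta\,\pi[f^\alpha]+(1-\theta)\,\pi[f]^\alpha.
\end{eqnarray*}
\end{lemma}
\begin{proof}
By homogeneity and continuity, we may assume that $\pi[f]=1$ and $\alpha<2$. For $c>0$, consider the non-negative function
\begin{eqnarray*}
\phi_c(u) & := & (u+c)\log\frac{u+c}{1+c}-(u-1).
\end{eqnarray*}
Applying (\ref{EC}) to the measure with density $(f+c)/(1+c)$ gives
\begin{eqnarray}
\label{shift}
\nu[\phi_c(T^\star f)] & \le & \theta\,\pi[\phi_c(f)].
\end{eqnarray}
Now, $\phi_c(1)=\phi_c'(1)=0$ and $\phi_c''(u)=1/(u+c)$. By scaling, $\int_0^\infty\phi_c''(u)c^{\alpha-2}\,\dd c=C_\alpha u^{\alpha-2}$ for $u>0$, and $0<C_\alpha<\infty$ because $1<\alpha<2$. Integrating twice from $u=1$, we obtain
\begin{eqnarray*}
\int_0^\infty\phi_c(u)\,c^{\alpha-2}\,\dd c & = & \frac{C_\alpha}{\alpha(\alpha-1)}\left(u^\alpha-1-\alpha(u-1)\right).
\end{eqnarray*}
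Thus, integrating (\ref{shift}) against $c^{\alpha-2}\,\dd c$ yields $\nu[(T^\star f)^\alpha]-1\le\theta(\pi[f^\alpha]-1)$.
\end{proof}

The second ingredient is a reduction to two-valued variables. For $r=2$, such a reduction is due to Wolff \cite{W}.

\begin{lemma}\label{lm:local}
Let $U\ge 0$ be a discrete random variable which takes each of its values with probability at least $1/d$. If $\theta\le\Theta_d(p,q)$, then
\begin{eqnarray*}
\theta\,\dE[U^r]+(1-\theta)\,\dE[U]^r & \le & \dE[U^s]^{r/s}.
\end{eqnarray*}
\end{lemma}
\begin{proof}
We may assume that $U$ is not constant and that $\dE[U]=1$. Its largest value then lies in $(1,d]$, so it can be written as $1+(d-1)z_0$ with $z_0\in(0,1]$. The law of $U$ is a mixture of the Dirac mass at this value, with weight $1/d$, and of a law with mean $1-z_0$. Jensen's inequality and the bound $U\le d$ therefore give
\begin{eqnarray*}
\dE[Z_{z_0}^r] \ \le & \dE[U^r] & \le \ d^{r-1} \ = \ \dE[Z_1^r].
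\end{eqnarray*}
Hence there is $z\in[z_0,1]$ with $\dE[Z_z^r]=\dE[U^r]$. Let $a<b$ be the two values of $Z_z$, and note that $U\le b$. Set $R_\sigma(u):=u^\sigma-a^\sigma-\sigma a^{\sigma-1}(u-a)$ and
\begin{eqnarray*}
\psi & := & R_s-cR_r,\qquad\textrm{where }c:=R_s(b)/R_r(b)>0.
\end{eqnarray*}
Then $\psi(a)=\psi'(a)=\psi(b)=0$. Since $\psi''(u)=u^{s-2}\left(s(s-1)-cr(r-1)u^{r-s}\right)$, the function $\psi$ is strictly convex on some interval $[0,u_0]$, and strictly concave on $[u_0,\infty)$. We must have $a<u_0<b$, because $u_0\le a$ would force $\psi(b)<0$, and $u_0\ge b$ would force $\psi(b)>0$. Thus $\psi\ge 0$ on $[0,u_0]$ by convexity, and then on $[u_0,b]$ by concavity. It follows that
\begin{eqnarray*}
\dE[U^s]-\dE[Z_z^s] & = & \dE[\psi(U)]-\dE[\psi(Z_z)] \ = \ \dE[\psi(U)] \ \ge \ 0.
\end{eqnarray*}
By (\ref{def:Theta}), we conclude that $\|U\|_s^r-1\ge\|Z_z\|_s^r-1\ge\theta(\dE[Z_z^r]-1)=\theta(\dE[U^r]-1)$.
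\end{proof}

We can now prove the theorem. The implication (i)$\Rightarrow$(ii) is clear. Next, for $g\ge 0$,
\begin{eqnarray}
\label{erasure}
\|E_{d,\theta}^\star\, g\|_r^r & = & \theta\,\pi[g^r]+(1-\theta)\,\pi[g]^r.
\end{eqnarray}
Taking $g(1)=1+(d-1)z$ and $g(0)=1-z$ in (\ref{dual}) thus proves (ii)$\Rightarrow$(iii).

Finally, assume (iii). We claim that $\alpha:=r/s$ is at most $2$. If $p\ge 2$, this holds because $r\le 2$. Otherwise $\theta\ge 1/d$, and the choice $z=1$ in (\ref{def:Theta}) gives
\begin{eqnarray*}
\frac1d \ \le \ \Theta_d(p,q) & \le & \frac{d^{r/q}-1}{d^{r/p}-1} \ \le \ d^{r/q-r/p} \ = \ d^{1-\alpha},
\end{eqnarray*}
which again proves the claim. Let $T$ be a $d$-sparse kernel satisfying (\ref{EC}). Take $g\ge 0$ with $\|g\|_s=1$, and set $f:=g^s$. Applying Lemma \ref{lm:local} to $g$ under each law $T^\star(y,\cdot)$, we get the pointwise estimate
\begin{eqnarray*}
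(1-\theta)(T^\star g)^r & \le & (T^\star f)^\alpha-\theta\,T^\star(f^\alpha).
\end{eqnarray*}
Integrating against $\nu$ and using Lemma \ref{lm:power}, we arrive at
\begin{eqnarray*}
(1-\theta)\|T^\star g\|_r^r & \le & \nu[(T^\star f)^\alpha]-\theta\,\pi[f^\alpha] \ \le \ 1-\theta.
\end{eqnarray*}
This is (\ref{dual}), so (i) holds.\qed

\subsection{Proof of Proposition \ref{pr:value}}

We write $\ell:=2+\log d$, and use two elementary facts. The first is that, for $K\ge 1$,
\begin{eqnarray}
\label{logsq}
\forall u\in[0,K],\qquad u\log^2u & \le & (2+\log K)(u\log u-u+1).
\end{eqnarray}
For $u\le 1$, this holds because $2(u\log u-u+1)-u\log^2u$ vanishes at $1$ and has derivative $-\log^2u$. For $u\ge 1$, it suffices to treat $K=u$, where the claim reduces to the classical inequality $(u+1)\log u\ge 2(u-1)$. The second fact is that, if $F(0)=1$ and $F''\le LF'$ on $[0,b]$ for some $L>0$, then
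\begin{eqnarray}
\label{chord}
\forall a\in[0,b],\qquad F(a)-1 & \ge & \frac{e^{La}-1}{e^{Lb}-1}\,(F(b)-1).
\end{eqnarray}
Indeed, $e^{-La}F'(a)$ is non-increasing, so $F$ is a concave function of $e^{La}$.

The upper bound in (\ref{bounds}) is the choice $z=1$ in (\ref{def:Theta}). For the lower bound, fix $z\in(0,1]$. For $a\in[0,1/p]$, set $\sigma:=1/(1-a)\in[1,r]$ and
\begin{eqnarray*}
F(a):=\|Z_z\|_\sigma^r,\qquad W:=\frac{Z_z^\sigma}{\dE[Z_z^\sigma]},\qquad h(a):=\dE[W\log W].
\end{eqnarray*}
Differentiation gives $F'=rhF$ and $h'=\sigma\left(\dE[W\log^2W]-h^2\right)$. The last bracket is a variance, hence non-negative. Moreover, $\dE[W]=1$ and $W\le d$. Using $\sigma\le r$ and (\ref{logsq}), we find
\begin{eqnarray*}
F'' \ = \ r(h'+rh^2)F & \le & r^2\,\dE[W\log^2W]\,F \ \le \ r^2\ell hF \ = \ r\ell F'.
\end{eqnarray*}
The lower bound now follows from (\ref{chord}), with $L=r\ell$, $a=1/q$ and $b=1/p$.

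Finally, let $p=2$ and let $\pi$ be the Bernoulli$(1/d)$ law. By (\ref{def:Theta}) and Lemma \ref{lm:local}, $\Theta_d(2,q)$ is the largest $\theta$ such that $\theta\,\pi[g^2]+(1-\theta)\pi[g]^2\le\|g\|_{q'}^2$ for all $g\ge 0$. The left-hand side equals $\|\rho g+(1-\rho)\pi[g]\|_2^2$ with $\rho=\sqrt\theta$. The two-point inequality \cite{LO,W} (see also \cite[Theorem 10.18]{OD}) states that $g\mapsto\rho g+(1-\rho)\pi[g]$ is a contraction from $L^{q'}(\pi)$ to $L^2(\pi)$ if and only if $\rho^2$ is at most the right-hand side of (\ref{sinh}). For $d=2$, the condition is Bonami's $\rho^2\le 1/(q-1)$.\qed

\subsection{Proof of Theorem \ref{th:rev}}

\paragraph{General sparse kernels.} Suppose that $d\ge 1/\theta$. Equating the left-hand side of (\ref{bounds}) with $\theta$ and solving for $q$, we deduce from Theorem \ref{th:main} that every $d$-sparse kernel satisfying (\ref{EC}) has
\begin{eqnarray}
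\label{gain}
\Delta_p(T) & \ge & \frac{1}{p'\ell}\,\gamma\left(\frac{\ell}{p-1}\right).
\end{eqnarray}
In the same way, the right-hand side of (\ref{bounds}) shows that $E_{d,\theta}$ satisfies the reverse inequality, with $\log d$ in place of $\ell$. Both $\ell/(p-1)$ and $(\log d)/(p-1)$ tend to $w$, so the last claim of the theorem follows.

\paragraph{Lower bound when $w<\infty$.} Here $p\to\infty$ and $p'\to 1$, so (\ref{gain}) takes care of class (a). Let $T$ be in class (b), assume that $p\ge 2$, and define $q>p$ by
\begin{eqnarray*}
e^{\ell/(q-1)}-1 & = & \theta\left(e^{\ell/(p-1)}-1\right).
\end{eqnarray*}
Then $\ell/(q-1)\to w-\gamma(w)$, so that $(1/p-1/q)\log d\to\gamma(w)$. It remains to check (\ref{dual}), and we may assume that $\pi[g]=1$. The density bound ensures that $T^\star g\le d$. For $a\ge 0$, set $\sigma:=1+a$ and $F(a):=\pi[(T^\star g)^\sigma]\ge 1$. Applying (\ref{logsq}) with $u=(T^\star g)^\sigma$ and $K=d^\sigma$, we get
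\begin{eqnarray*}
\sigma^2F'' & \le & (2+\sigma\log d)(\sigma F'-F+1) \ \le \ \sigma^2\ell F'.
\end{eqnarray*}
Note that $r-1=1/(p-1)$ and $s-1=1/(q-1)$. Thus, (\ref{chord}) and Lemma \ref{lm:power} with $\alpha=s$ give
\begin{eqnarray*}
\theta\left(\|T^\star g\|_r^r-1\right) & \le & \|T^\star g\|_s^s-1 \ \le \ \theta\left(\|g\|_s^s-1\right).
\end{eqnarray*}
Since $\|g\|_s\ge 1$ and $s<r$, this implies (\ref{dual}).

\paragraph{Lower bound when $w=\infty$.} This is where reversibility enters. If $T=T^\star$ and $\|T\|_{p_0\to q_0}\le 1$, then $\|T\|_{q_0'\to p_0'}\le 1$ by duality. Moreover, $1/q_0'-1/p_0'=1/p_0-1/q_0$. The Riesz--Thorin theorem therefore shows that
\begin{eqnarray*}
\Delta_p(T) & \ge & \Delta_{p_0}(T)\qquad\textrm{whenever }p_0'\le p\le p_0.
\end{eqnarray*}
Fix $v\in(0,\infty)$ and choose $p_0=(\log d)/v$. The condition $p_0'\le p\le p_0$ holds for large $d$, because $p=o(\log d)$ and $p$ is bounded away from $1$. By the previous case, $\liminf\,(\log d)\inf_T\Delta_p(T)\ge\gamma(v)$ in both classes. We then let $v\to\infty$.

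\paragraph{Upper bound.} The kernel (\ref{complete}) with $N=\lfloor(1-\theta)d\rfloor$ belongs to both classes. Take $g=N{\bf 1}_{\{x\}}$ for some state $x$. Since $(Tg)^r\ge\theta^rg^r+(1-\theta)^r$, the estimate (\ref{dual}) forces $\theta^rN^{r/p}+(1-\theta)^r\le N^{r/q}$. Consequently,
\begin{eqnarray*}
\Delta_p(T)\log N & \le & \frac1r\log\frac{1}{\theta^r+(1-\theta)^rN^{-r/p}}.
\end{eqnarray*}
The right-hand side is always at most $\gamma(\infty)$, and it tends to $\gamma(w)$ when $w<\infty$. As $\log N\sim\log d$, the proof of (\ref{rev}) is complete.\qed

\subsection{Proof of Theorem \ref{th:sg}}

\paragraph{Lower bound.} Start the continuous-time chain at a state $x$, and let $X_t$ be its position at time $t$. Applying (\ref{EC}) to $\mu=\delta_x$ and using reversibility, we have
\begin{eqnarray*}
\frac12\log\frac1{\pi(x)} & \le & \dH(\delta_x\,|\,\pi)-\dH(\delta_xP_t\,|\,\pi) \ = \ \dE\left[\log\frac{1}{P_t(X_t,x)}\right].
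\end{eqnarray*}
Let $J$ be the number of $Q$-steps made by time $t$, and let $\kappa$ be its law, which is Poisson with mean $t$. Retracing these steps shows that $P_t(X_t,x)\ge\kappa(J)d^{-J}$. By Gibbs' inequality, $\dE[-\log\kappa(J)]\le\dE[\log 2^{J+1}]$. The expectation above is thus at most $t\log d+(t+1)\log 2\le 2t\log d$. Hence $\pi(x)\ge 1/D$ for all $x$, where $D:=d^{4t}$.

We now use Lemma \ref{lm:power} with $\alpha=2$, and then Lemma \ref{lm:local} under the law $\pi$, with $D$ in place of $d$. Whenever $\Theta_D(2,q)\ge 1/2$, this gives
\begin{eqnarray*}
\forall g\ge 0,\qquad\|P_tg\|_2^2 & \le & \frac{\pi[g^2]+\pi[g]^2}{2} \ \le \ \|g\|_{q'}^2.
\end{eqnarray*}
Set $L:=2+\log D\le 5t\log d$. In view of (\ref{bounds}), we conclude that
\begin{eqnarray*}
\Delta_2(P_t) & \ge & \frac{1}{2L}\log\frac{2}{1+e^{-L}} \ \ge \ \frac1{4L} \ \ge \ \frac{1}{20\,t\log d}.
\end{eqnarray*}

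\paragraph{Upper bound.} We attach a flat segment to the far end of a biased one. This is a finite version of the classical examples which are uniformly ergodic but satisfy no log-Sobolev inequality, see \cite{C}. Let $m:=\lfloor\sqrt{t/12}\rfloor$ and $n:=m^2$, so that $12m^2\le t\le 48m^2$. Let $Q$ be the random walk on $\{0,\ldots,n+m\}$ in which the edge $\{k,k+1\}$ has conductance
\begin{eqnarray*}
c_k & := & (d-1)^{-\min(k,n)},\qquad 0\le k<n+m.
\end{eqnarray*}
It is reversible, with $\pi(k)Q(k,k+1)=c_k/S$ and $S:=2\sum_kc_k\ge 2$. Its non-zero entries lie in $\{1/d,1/2,1-1/d,1\}$, so it is $d$-sparse.

The mean time needed to go from $k+1$ to $k$ is $1+2\sum_{j>k}c_j/c_k$. These times add up to $m^2$ over $k\ge n$, and each is at most $3+2m2^{k-n}$ for $k<n$. The mean hitting time of $0$ is therefore at most $m^2+3n+2m\le t/2$, from any state. Two independent copies of the continuous-time chain must meet by the time the upper one hits $0$, so Markov's inequality gives
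\begin{eqnarray*}
\max_{x,y}\,\dtv\left(P_t(x,\cdot),P_t(y,\cdot)\right) & \le & \frac12.
\end{eqnarray*}
Any finite kernel satisfies (\ref{EC}) with $\theta$ equal to the largest total-variation distance between its rows \cite[Theorem 4.1]{CIR}. Thus $P_t$ satisfies (\ref{EC}) with $\theta=1/2$.

Now, consider the function $f(k):=(k-n)_+$, whose support is $A:=\{n+1,\ldots,n+m\}$. We compute
\begin{eqnarray*}
\pi[f(I-Q)f]=\frac{mc_n}{S},\qquad\pi[f^2]=\frac{(2m^3+m)c_n}{3S},\qquad\pi(A)\le mc_n\le d^{-m^2/4},
\end{eqnarray*}
where the last bound uses $m\le 2^{m^2/2}$ and $d-1\ge\max(2,\sqrt d)$. The Rayleigh quotient of $f$ is thus at most $3/(2m^2)\le 72/t$. By the spectral theorem and Jensen's inequality, $\pi[fP_tf]\ge e^{-72}\pi[f^2]$. On the other hand, if $\|P_t\|_{2\to q}\le 1$, then H\"older's inequality gives
\begin{eqnarray*}
\pi[fP_tf] & \le & \|f\|_{q'}\|f\|_2 \ \le \ \pi(A)^{1/2-1/q}\,\pi[f^2].
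\end{eqnarray*}
Since $\pi(A)\le d^{-t/192}$, the claim follows with $C=72\times192$.\qed

\end{document}
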